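# The Viscosity Tseng Method for Pseudomonotone Variational Inequalities and the Geometry of 2-Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a 2-uniformly convex and uniformly smooth Banach space. Chang, Liu and Yan carried Hu's viscosity Tseng method over to such spaces, but replaced its contraction by a constant. We determine when the contraction can be restored. We consider solvable variational inequalities with Lipschitz pseudomonotone operators, under a closedness condition that holds for monotone and for sequentially weakly continuous operators. The method converges strongly to a limit independent of the starting point, for all such problems and all contractions, if and only if $E$ is a Hilbert space. When $\dim E\ge3$, it converges for all such problems and all sufficiently small contraction constants if and only if the duality mapping is Lipschitz. Otherwise even weak convergence can fail. The equation for its limit is always solvable for sufficiently small contraction constants if and only if $E$ is asymptotically uniformly smooth of power type 2. All three properties fail in $\ell_p$ and $L_p[0,1]$ for $1<p<2$. A variant whose viscosity term maps $E$ into $E^*$ converges strongly in every space of the class, under a sharp bound on the Lipschitz constant of that term.

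**Keywords:** pseudomonotone variational inequality, viscosity method, generalized projection, duality mapping, strong convergence

## 1 Introduction

Consider a real Banach space $E$ with dual $E^*$, a nonempty closed convex set $C\subseteq E$ and an operator $F:E\to E^*$. The variational inequality problem asks for a point $q\in C$ with

$$\langle Fq,y-q\rangle\ge0,\qquad \forall y\in C. \tag{1.1}$$

We write $\Gamma$ for the set of these points, $J$ for the normalized duality mapping and $\Pi_C$ for the generalized projection onto $C$.

For a monotone Lipschitz operator on a Hilbert space, Tseng [16] solved (1.1) by iterating the step

$$y_n=P_C(x_n-\tau_nFx_n),\qquad z_n=y_n+\tau_n(Fx_n-Fy_n). \tag{1.2}$$

Strong convergence is usually obtained by adding the viscosity step of Moudafi [12],

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n, \tag{1.3}$$

where $f$ is an arbitrary contraction. The limit is then the unique solution of $q=P_\Gamma f(q)$. Thong and Hieu [15] proved this for monotone operators. In 2022, Hu studied (1.2)–(1.3) for pseudomonotone operators with self-adaptive step sizes; see the account in [4, Section 1].

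In 2020, Shehu [14] formulated (1.2) in 2-uniformly convex Banach spaces. In 2023, Chang, Liu and Yan [4] used this formulation to extend Hu's algorithm. Their last step is

$$x_{n+1}=J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)Jz_n\big), \tag{1.4}$$

so it covers only a constant $f$. The full counterpart of (1.3), and the equation for its limit, are

$$x_{n+1}=J^{-1}\big(\alpha_nJf(x_n)+(1-\alpha_n)Jz_n\big), \tag{1.5}$$

$$q=\Pi_\Gamma f(q). \tag{1.6}$$

The Hilbert space proof does not apply to (1.5), because generalized projections need not be nonexpansive [1]. For metric projections the corresponding fact goes back to Phelps [13]. Xu's viscosity theorem in Banach spaces [20] concerns nonexpansive mappings and rests on a nonexpansive retraction, which is not available here. Contractions also occur in Banach space schemes with an additional hybrid projection step, such as [17], but those are different iterations. The nonlinearity of the duality mapping of $\ell_p$ has recently been used in complexity reductions for variational inequalities [3]. To our knowledge, it has not been determined in which spaces (1.5) converges or (1.6) is solvable.

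We answer both questions for the spaces of [4], namely the 2-uniformly convex and uniformly smooth ones. The problems allowed are those in Assumptions 3.2 and 3.3 below.

1. The method (1.5) converges strongly to a limit independent of $x_1$, for all problems and all contractions, exactly when $E$ is a Hilbert space (Theorem 3.9).
2. Let $\dim E\ge3$. There is a $\rho>0$ such that (1.5) converges for all problems and all $\rho$-Lipschitz $f$ exactly when $J$ is Lipschitz. The answer is the same for weak and for strong convergence (Theorem 3.12). This condition forces $E$ to be isomorphic to a Hilbert space.
3. There is a $\rho>0$ such that (1.6) is solvable for all problems and all $\rho$-Lipschitz $f$ exactly when $E$ is asymptotically uniformly smooth of power type 2 (Theorem 3.14).

In $\ell_p$ and $L_p[0,1]$ with $1<p<2$, therefore, the point that the method is meant to compute may not exist, however small the contraction constant is. On the positive side, $Jf$ can be replaced by a mapping $g:E\to E^*$ with a small Lipschitz constant. This gives a viscosity theorem in every space of the class, and it allows all contractions when $E$ is a Hilbert space (Theorem 3.7).

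The proof of Theorem 3.7 adapts standard arguments from [4, 11, 18, 20]. The main work lies in the necessity parts of 2 and 3. For 2, we use a single direction in which $J$ is steep to produce a planar oscillation. For 3, we combine Ramsey's theorem with the fixed point free map of Lin and Sternfeld [8].

## 2 Preliminaries

Throughout, $E\neq\{0\}$ is a real 2-uniformly convex and uniformly smooth Banach space. Then $E$ is reflexive, and $J$ is the derivative of $\frac12\|\cdot\|^2$. It is a norm preserving bijection onto $E^*$, uniformly continuous on bounded sets, and $J(tx)=tJx$ for $t\in\mathbb R$. Its inverse is the derivative of $\frac12\|\cdot\|^2$ on $E^*$. Put

$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$

This number lies between $(\|x\|-\|y\|)^2$ and $(\|x\|+\|y\|)^2$. The point $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 2.1** [1] Let $C$ be nonempty, closed and convex, and let $x,y,z\in E$.

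(a) $\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle Jz-Jy,x-z\rangle$.

(b) $z=\Pi_Cx$ if and only if $z\in C$ and $\langle Jx-Jz,c-z\rangle\le0$ for all $c\in C$.

(c) $\phi(c,\Pi_Cx)\le\phi(c,x)$ for all $c\in C$.

**Lemma 2.2** [19] There is a least constant $\mu\in[1,\infty)$ such that $\|x-y\|^2\le\mu\phi(x,y)$ for all $x,y\in E$.

Adding this inequality to the one with $x$ and $y$ exchanged gives

$$\langle Jx-Jy,x-y\rangle\ge\mu^{-1}\|x-y\|^2. \tag{2.1}$$

By (2.1) and Lemma 2.1(b), both $J^{-1}$ and $\Pi_CJ^{-1}$ are $\mu$-Lipschitz. Integration then yields

$$\|x^*+y^*\|^2\le\|x^*\|^2+2\langle y^*,J^{-1}x^*\rangle+\mu\|y^*\|^2,\qquad x^*,y^*\in E^*. \tag{2.2}$$

**Definition 2.3** Let $\nu\in[1,\infty]$ be the Lipschitz constant of $J$. Let $\bar\nu\in[0,\infty]$ be the infimum of the constants $K\ge0$ such that

$$\limsup_k\|u+h_k\|^2\le\|u\|^2+K\limsup_k\|h_k\|^2 \tag{2.3}$$

for every $u\in E$ and every weakly null sequence $\{h_k\}$. We call $E$ *asymptotically uniformly smooth of power type 2* if $\bar\nu<\infty$.

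This is the sequential form of the notion studied in [6]. Integrating $J$ along segments shows that $\bar\nu\le\nu$. The condition $\nu<\infty$ says that $E$ is 2-uniformly smooth [19].

An operator $F:E\to E^*$ is *pseudomonotone* if, for all $x,y\in E$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.

**Lemma 2.4** [21] If $F$ is continuous and pseudomonotone, then
$$\Gamma=\{z\in C:\langle Fy,y-z\rangle\ge0\ \ \forall y\in C\}.$$
In particular, $\Gamma$ is closed and convex.

For a bounded set $A$, let $\chi(A)$ be the infimum of the $t>0$ such that finitely many sets of diameter at most $t$ cover $A$.

**Lemma 2.5** [5] Let $T$ be a continuous self-map of a closed ball $B\subset E$. Suppose that there is a $k<1$ with $\chi(TA)\le k\chi(A)$ for all $A\subseteq B$. Then $T$ has a fixed point.

**Lemma 2.6** [8] Let $\mathbf 1_0,\mathbf 1_1,\dots$ be the unit vectors of $\ell_\infty$, and let $\Delta=\bigcup_{k\ge0}\operatorname{conv}\{0,\mathbf 1_k,\mathbf 1_{k+1}\}$. Then $\Delta$ is a Lipschitz retract of $\ell_\infty$, and there is a Lipschitz map $T_0:\Delta\to\Delta$ with $\inf_{b\in\Delta}\|T_0b-b\|_\infty>0$.

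For convenience we record explicit maps. To retract $a\in\ell_\infty$, form $a_k'=(a_k-\sup_{|j-k|\ge2}|a_j|)_+$ and divide by $\max\{1,\sum_ka_k'\}$. To define $T_0$, put $\psi(k+t)=(1-t)\mathbf 1_k+t\mathbf 1_{k+1}$ for $0\le t\le1$. With $\beta=\min\{1,(s-2)_+\}$ and $\lambda=\min\{1,5r-3\}$, set

$$T_0(r\psi(s))=\begin{cases}(1-\beta(5r-1)_+)\,\psi(0),&0\le r\le2/5,\\ (1-\beta(3-5r))\,\psi((s-3)_+),&2/5\le r\le3/5,\\ \psi\big(\lambda(s+2)+(1-\lambda)(s-3)_+\big),&3/5\le r\le1.\end{cases}$$

This map is bounded, Lipschitz in $(r,s)$ and constant for $r\le1/5$, so it is Lipschitz on $\Delta$. At each point, either $r\le4/5$ and the image has coordinate sum 1, or $r\ge1/5$ and the point and its image have disjoint supports. Hence the displacement is at least $1/20$.

Let $T:\ell_\infty\to\Delta$ be the retraction followed by $T_0$. Since $\|T_0(Ta)-Ta\|_\infty\le\operatorname{Lip}(T)\|Ta-a\|_\infty$, we have

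$$\sigma:=\inf_{a\in\ell_\infty}\|Ta-a\|_\infty>0. \tag{2.4}$$

**Lemma 2.7** Each of the following conditions implies that $E$ is isomorphic to a Hilbert space.

(a) [7] $E$ has type 2 and cotype 2. For our spaces this holds when $\nu<\infty$.

(b) [9, 10] $E$ is reflexive and each of its closed subspaces is a Lipschitz retract of $E$.

## 3 Main Results

We work under three hypotheses.

**Assumption 3.1** $E$ is a real 2-uniformly convex and uniformly smooth Banach space, with constants $\mu,\nu,\bar\nu$ as in Section 2.

**Assumption 3.2** The set $C\subseteq E$ is closed and convex, $F:E\to E^*$ is pseudomonotone and $L$-Lipschitz, and $\Gamma\ne\emptyset$.

**Assumption 3.3** If $v_n\in C$, $v_n\rightharpoonup z$ and $\|Fv_n\|\to0$, then $z\in\Gamma$.

Assumption 3.3 holds if $F$ is sequentially weakly continuous. By Lemma 2.4 it also holds if $F$ is monotone. It is not listed in [4]. We include it because the passage from $Fx_{n_k}$ to $Fx$ in [4, (3.15)] uses monotonicity.

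A *problem* is a pair $(C,F)$ satisfying Assumptions 3.2 and 3.3. A sequence $\{\alpha_n\}\subset(0,1)$ is *admissible* if $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Algorithm 3.4** Choose a continuous map $g:E\to E^*$, an admissible sequence $\{\alpha_n\}$, numbers $\tau_1>0$ and $\theta\in(0,1/\mu)$, and a point $x_1\in E$. For $n=1,2,\dots$ perform the following steps.

**Step 1** Put
$$y_n=\Pi_CJ^{-1}(Jx_n-\tau_nFx_n). \tag{3.1}$$

**Step 2** Put
$$z_n=J^{-1}\big(Jy_n+\tau_n(Fx_n-Fy_n)\big),\qquad \tau_{n+1}=\min\Big\{\tau_n,\frac{\theta\|x_n-y_n\|}{\|Fx_n-Fy_n\|}\Big\}, \tag{3.2}$$
with $\tau_{n+1}=\tau_n$ when $Fx_n=Fy_n$.

**Step 3** Put
$$x_{n+1}=J^{-1}\big(\alpha_ng(x_n)+(1-\alpha_n)Jz_n\big). \tag{3.3}$$

Steps 1 and 2 are those of [4], with $\tau_n$ in place of $m/\lambda_n$ and the constants merged into $\theta$. There is no stopping test, since the aim is to reach a selected solution. The choice $g\equiv Jx_1$ gives (1.4). The choice $g=J\circ f$ gives (1.5), and we call it the *viscosity method with $f$*.

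**Lemma 3.5** Let Assumptions 3.1–3.3 hold.

(a) There is a $c>0$ such that, for all large $n$ and all $q\in\Gamma$,
$$\phi(q,z_n)\le\phi(q,x_n)-c\|x_n-y_n\|^2. \tag{3.4}$$

(b) If $x_n\rightharpoonup z$ and $\|x_n-y_n\|\to0$ along a subsequence, then $z\in\Gamma$.

**Proof.** (a) The sequence $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\theta/L\}$, so $\tau_n/\tau_{n+1}\to1$. Put $d_n=\tau_n(Fx_n-Fy_n)$. By (2.2),
$$\phi(q,z_n)\le\phi(q,y_n)+2\langle d_n,y_n-q\rangle+\mu\|d_n\|^2.$$
By Lemma 2.1(a) and (b),
$$\phi(q,y_n)\le\phi(q,x_n)-\phi(y_n,x_n)-2\tau_n\langle Fx_n,y_n-q\rangle.$$
Since $\langle Fy_n,y_n-q\rangle\ge0$, these inequalities and (3.2) give
$$\phi(q,z_n)\le\phi(q,x_n)-\Big(\frac1\mu-\mu\theta^2\frac{\tau_n^2}{\tau_{n+1}^2}\Big)\|x_n-y_n\|^2.$$
The bracket tends to $1/\mu-\mu\theta^2>0$.

(b) We follow Vuong [18] and work along the subsequence. We have $y_n\rightharpoonup z$, so $z\in C$. If $\liminf\|Fy_n\|=0$, Assumption 3.3 applies. Otherwise, for large $n$ there are bounded vectors $v_n$ with $\langle Fy_n,v_n\rangle=1$.

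Fix $y\in C$. From (3.1),
$$\langle Fy_n,y-y_n\rangle\ge\langle Fy_n-Fx_n,y-y_n\rangle+\tau_n^{-1}\langle Jx_n-Jy_n,y-y_n\rangle,$$
and the right side tends to 0. Hence there are $\varepsilon_n\to0$ with $\langle Fy_n,y+\varepsilon_nv_n-y_n\rangle\ge0$. Pseudomonotonicity gives
$$\langle F(y+\varepsilon_nv_n),y+\varepsilon_nv_n-y_n\rangle\ge0.$$
In the limit $\langle Fy,y-z\rangle\ge0$, and Lemma 2.4 applies. ∎

**Lemma 3.6** Let Assumptions 3.1–3.3 hold, let $\bar g\in E^*$, and put $q=\Pi_\Gamma J^{-1}\bar g$. Suppose that
$$\|g(x_n)-\bar g\|\le\gamma\|x_n-q\|+\varepsilon_n,$$
where $0\le\gamma<1/\mu$ and $\varepsilon_n\to0$. Then $x_n\to q$.

**Proof.** Put $a_n=\phi(q,x_n)$. We have $\gamma\|x_n-q\|\le\gamma\sqrt{\mu a_n}$ and $\gamma\sqrt\mu<1$. So there are $M>0$ and $\gamma'\in(0,1)$ with $(\|q\|+\|g(x_n)\|)^2\le M+\gamma'a_n$. Convexity of $\|\cdot\|^2$ on $E^*$ and (3.4) give, for large $n$,
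$$a_{n+1}\le\alpha_n(M+\gamma'a_n)+(1-\alpha_n)a_n\le\max\{a_n,M/(1-\gamma')\}.$$
Thus $\{x_n\}$ is bounded, and so are $\{y_n\}$, $\{z_n\}$ and $\{g(x_n)\}$.

Let $\beta_n=\alpha_n/(1-\alpha_n)$, so that $Jx_{n+1}-Jz_n=\beta_n(g(x_n)-Jx_{n+1})$. Lemma 2.1(a) and (3.4) yield, for large $n$,
$$a_{n+1}\le a_n-c\|x_n-y_n\|^2+2\beta_nb_n,\qquad b_n:=\langle g(x_n)-Jx_{n+1},x_{n+1}-q\rangle. \tag{3.5}$$
The sequence $\{b_n\}$ is bounded. By (2.1),
$$b_n\le(\gamma\|x_n-q\|+\varepsilon_n)\|x_{n+1}-q\|-\mu^{-1}\|x_{n+1}-q\|^2+\langle\bar g-Jq,x_{n+1}-q\rangle. \tag{3.6}$$

Fix $\varepsilon>0$. We claim that for some $\eta>0$ and all large $n$,
$$a_{n+1}\ge\varepsilon\quad\Longrightarrow\quad a_{n+1}\le a_n-\eta\beta_n. \tag{3.7}$$
If not, (3.5) provides a subsequence along which $a_{n+1}\ge\varepsilon$, $\|x_n-y_n\|\to0$ and $\liminf b_n\ge0$. Since $J^{-1}$ is Lipschitz, (3.2) and (3.3) give $\|x_{n+1}-x_n\|\to0$ along this subsequence. Its weak cluster points lie in $\Gamma$ by Lemma 3.5(b). By Lemma 2.1(b), the last term of (3.6) therefore has upper limit at most 0. As $\gamma<1/\mu$, (3.6) forces $x_{n+1}\to q$ along the subsequence. This contradicts $a_{n+1}\ge\varepsilon$.

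Since $\sum\beta_n=\infty$, (3.7) shows that $a_n<\varepsilon$ for some large $n$, and then for all later $n$. Hence $a_n\to0$, and $x_n\to q$ by Lemma 2.2. ∎

**Theorem 3.7** Let Assumptions 3.1–3.3 hold, and let $\{x_n\}$ be generated by Algorithm 3.4.

(a) If $g$ is $\gamma$-Lipschitz with $\gamma<1/\mu$, then $\{x_n\}$ converges strongly to the unique solution of $q=\Pi_\Gamma J^{-1}g(q)$.

(b) If $\nu<\infty$ and $f:E\to E$ is $\rho$-Lipschitz with $\rho<1/(\mu\nu)$, then the viscosity method with $f$ converges strongly to the unique solution of (1.6).

(c) For any continuous $g$, a strong limit $\bar x$ of $\{x_n\}$ satisfies $\bar x=\Pi_\Gamma J^{-1}g(\bar x)$.

**Proof.** In (a), the map $\Pi_\Gamma J^{-1}g$ is a contraction, so it has a unique fixed point $q$. Apply Lemma 3.6 with $\bar g=g(q)$. Part (b) is the case $g=Jf$. For (c), apply Lemma 3.6 with $\bar g=g(\bar x)$ and $\gamma=0$. ∎

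We turn to necessity. All our examples have $F=0$. Then $\Gamma=C$ and $z_n=y_n=\Pi_Cx_n$, whatever $\tau_1$ and $\theta$ are.

**Lemma 3.8** Let $F=0$, let $C$ be a translate of a finite-dimensional subspace $Y$, and let $g$ be continuous with bounded range. Put $P_n=Jx_n|_Y\in Y^*$.

(a) The map $y\mapsto Jy|_Y$ is a homeomorphism of $C$ onto $Y^*$ with $\mu$-Lipschitz inverse. Moreover,
$$Jy_n|_Y=P_n,\qquad P_{n+1}=(1-\alpha_n)P_n+\alpha_n\,g(x_n)|_Y. \tag{3.8}$$

(b) For all $b,r>0$ there is an $N$, independent of $x_1$, such that $\|x_n-y_n\|\le r$ whenever $n\ge N$ and $\|P_n\|\le b$.

(c) For every $N$ and every $P\in Y^*$, some starting point $x_1\in C$ gives $P_N=P$.

**Proof.** (a) By Lemma 2.1(b), $y=\Pi_CJ^{-1}x^*$ means that $y\in C$ and $Jy|_Y=x^*|_Y$. The assertions follow from this, the Hahn–Banach theorem, (2.1) and (3.3).

(b) Suppose that $\alpha_{n-1}\le1/2$ and $\|P_n\|\le b$. Then $\|P_{n-1}\|\le2b+\sup\|g\|$ by (3.8). By (a), this bounds $\|y_{n-1}\|$ independently of $n$ and $x_1$. Hence $\|Jx_n-Jy_{n-1}\|\le M\alpha_{n-1}$, with $M$ independent of $n$ and $x_1$. Both $x_n$ and $y_n=\Pi_Cx_n$ therefore lie within $\mu M\alpha_{n-1}$ of $y_{n-1}$.

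(c) Parametrize $x_1\in C$ by $P_1$. By (3.8), $P_N=\lambda P_1+B(P_1)$, where $\lambda=\prod_{n<N}(1-\alpha_n)>0$ and $B$ is bounded and continuous. The map $P_1\mapsto(P-B(P_1))/\lambda$ has a fixed point by Brouwer's theorem. ∎

**Theorem 3.9** Let Assumption 3.1 hold, and let $\rho>1/\max\{\mu,\nu\}$, where $1/\infty=0$. There are a line $C$ and a $\rho$-Lipschitz map $f:E\to E$ with the following property. For $F=0$ and every admissible $\{\alpha_n\}$, the viscosity method with $f$ has different strong limits from two starting points.

Consequently, the viscosity method converges strongly to a limit independent of $x_1$, for all problems and all contractions, if and only if $E$ is a Hilbert space.

**Proof.** We first find a unit vector $e$, two points $q^0,q^1$ on a line $C$ with direction $e$, and points $u^0,u^1\in E$ such that
$$\langle Ju^i,e\rangle=\langle Jq^i,e\rangle\quad(i=0,1),\qquad\|u^1-u^0\|<\rho\|q^1-q^0\|. \tag{3.9}$$

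**Case 1:** $\rho>1/\nu$. Choose $u^0,u^1$ and a unit vector $e$ with $\rho\langle Ju^1-Ju^0,e\rangle>\|u^1-u^0\|$. Put $q^i=\langle Ju^i,e\rangle e$.

**Case 2:** $\rho>1/\mu$. If $\langle Jx-Jy,x-y\rangle\ge\rho\|x-y\|^2$ held for all $x,y$, integration would give $\phi(x,y)\ge\rho\|x-y\|^2$. This would contradict the minimality of $\mu$. So there are $q^0,q^1$ with
$$\langle Jq^1-Jq^0,q^1-q^0\rangle<\rho\|q^1-q^0\|^2.$$
Put $e=(q^1-q^0)/\|q^1-q^0\|$ and $u^i=\langle Jq^i,e\rangle e$.

In both cases (3.9) holds. Let $D=\|q^1-q^0\|$, and choose $r\in(0,D/2)$ with $\|u^1-u^0\|\le\rho(D-2r)$. Define
$$f(x)=u^0+\min\Big\{1,\frac{(\|x-q^0\|-r)_+}{D-2r}\Big\}(u^1-u^0). \tag{3.10}$$
This map is $\rho$-Lipschitz and equals $u^i$ on the closed ball of radius $r$ about $q^i$.

Fix $i$ and let $Y=\mathbb Re$. Take $N$ from Lemma 3.8(b) for this $r$ and $b=\|q^i\|+1$. By Lemma 3.8(c), choose $x_1$ with $P_N=Jq^i|_Y$. If $n\ge N$ and $P_n=Jq^i|_Y$, then $y_n=q^i$ and $f(x_n)=u^i$. So $P_{n+1}=P_n$ by (3.8) and (3.9). Hence $y_n=q^i$ for all $n\ge N$, and $x_n\to q^i$ by Lemma 3.8(b).

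For the last assertion, a Hilbert space has $\mu=\nu=1$, so Theorem 3.7(b) covers all contractions. Conversely, the stated convergence property forces $\mu=1$ by the first part. Then
$$\|y+h\|^2+\|y-h\|^2\ge2\|y\|^2+2\|h\|^2\qquad\forall y,h\in E.$$
Replacing $(y,h)$ by $(y+h,y-h)$ gives the reverse inequality. So the parallelogram law holds. ∎

In Case 2 the range of $f$ lies in $\mathbb Re$, on which $J$ is an isometry. Hence $g=Jf$ is also $\rho$-Lipschitz. The bound $1/\mu$ in Theorem 3.7(a) therefore cannot be increased in any space.

Our next aim is a sequence with no limit at all. Write $\operatorname{sat}t=\max\{-1,\min\{1,t\}\}$. For $v=(\xi,\zeta)\in\mathbb R^2$ put
$$G(v)=\big(\operatorname{sat}(4\xi-4\zeta),\ \operatorname{sat}\xi\big),\qquad|v|^2=(\xi-2\zeta)^2+\zeta^2.$$
Let $Q=[-2,2]^2$.

**Lemma 3.10** There is a $\delta\in(0,1)$ with the following property. Suppose that $v_N\in Q$, $|v_N|>1/6$ and
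$$v_{n+1}=(1-\alpha_n)v_n+\alpha_n(G(v_n)+\epsilon_n),\qquad n\ge N,$$
where $0<\alpha_n\le\delta$, $\sum\alpha_n=\infty$ and $\|\epsilon_n\|_\infty\le\delta$. Then $\{v_n\}$ does not converge.

**Proof.** The sequence stays in $Q$. Put $X(v)=G(v)-v$. At a zero of $X$ we have $|\xi|\le1$, hence $\zeta=\xi$, hence $\xi=0$. So $X$ vanishes only at the origin.

For $|v|\le1/6$ neither saturation is active. There, in the coordinates $w=\xi-2\zeta$ and $\zeta$, the field is $(w,w+\zeta)$. The inner product associated with $|\cdot|$ thus satisfies
$$(v,X(v))=w^2+w\zeta+\zeta^2\ge\tfrac12|v|^2.$$
Choose $\delta$ so small that the following hold for all $v\in Q$ and $\|\epsilon\|_\infty\le\delta$:

- $(v,X(v)+\epsilon)\ge0$ if $1/12\le|v|\le1/6$;
- $\delta|X(v)+\epsilon|\le1/12$;
- $\|X(v)\|_\infty>\delta$ if $|v|\ge1/12$.

By the first two conditions, $|v_n|\ge1/12$ for all $n\ge N$. Suppose that $v_n$ converges. By the third condition, one coordinate of $X(v_n)+\epsilon_n$ eventually has a fixed sign and is bounded away from zero. Since $\sum\alpha_n=\infty$, the sequence then leaves $Q$, a contradiction. ∎

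**Lemma 3.11** Suppose that $\dim E\ge3$ and $\nu=\infty$, and let $\varepsilon>0$. There are $w^*,e_1^*,e_2^*\in E^*$ and $e_1,e_2\in E$ such that
$$\|e_i^*\|=1,\qquad\|e_i\|\le8\sqrt\mu,\qquad\langle w^*,e_i\rangle=0,\qquad\langle e_i^*,e_j\rangle=\delta_{ij},$$
and
$$\big|\langle e_1^*,J^{-1}(w^*+se_1^*+te_2^*)-J^{-1}w^*\rangle\big|\le\varepsilon\qquad\text{for }|s|,|t|\le2. \tag{3.11}$$

**Proof.** Choose $\varepsilon_0\in(0,1/4)$ with $4\sqrt{\mu\varepsilon_0}<\varepsilon$. Since $\nu=\infty$, there are $x,y$ with $\|x-y\|<\varepsilon_0\|Jx-Jy\|$. Hence
$$\langle Jx-Jy,x-y\rangle<\varepsilon_0\|Jx-Jy\|^2. \tag{3.12}$$
Put $e_1^*=(Jx-Jy)/\|Jx-Jy\|$. Let $Z\subseteq E^*$ be a three-dimensional subspace containing $Jx$ and $Jy$.

The function $h=\frac12\|\cdot\|^2$ on $Z$ is convex. Its derivative is given by $h'(a^*)z^*=\langle z^*,J^{-1}a^*\rangle$ and is $\mu$-Lipschitz. By Rademacher's theorem, $h'$ is differentiable almost everywhere. Wherever it exists, the second derivative $H$ is a symmetric form with $0\le H(z^*,z^*)\le\mu\|z^*\|^2$.

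Suppose that $H(e_1^*,e_1^*)\ge\varepsilon_0$ almost everywhere. Integrating along almost every segment parallel to $e_1^*$, and using continuity of $h'$, we would contradict (3.12). So there is a point $a^*\ne0$ at which $H$ exists and $H(e_1^*,e_1^*)<\varepsilon_0$. By homogeneity we may take $\|a^*\|=1$, and then $H(a^*,a^*)=1$.

For $t\in\mathbb R$ let $D=\|e_1^*-ta^*\|$. We have $D\ge1-|t|$. The triangle inequality for the seminorm defined by $H$ gives $\sqrt\mu D\ge|t|-1/2$. Adding these, we get $D\ge1/(4\sqrt\mu)$.

Choose a unit vector $e_2^*\in Z$ at distance 1 from the span of $a^*$ and $e_1^*$. If $z^*=t_0a^*+t_1e_1^*+t_2e_2^*$, then
$$|t_2|\le\|z^*\|,\qquad|t_1|\le4\sqrt\mu\,\|z^*-t_2e_2^*\|\le8\sqrt\mu\,\|z^*\|.$$
By the Hahn–Banach theorem and reflexivity, the functionals $t_1,t_2$ on $Z$ are represented by vectors $e_1,e_2\in E$ of norm at most $8\sqrt\mu$.

Finally, let $R\to\infty$. Uniformly for $z^*\in Z$ with $\|z^*\|\le4$,
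$$\langle e_1^*,J^{-1}(Ra^*+z^*)-J^{-1}(Ra^*)\rangle=R\,[h'(a^*+z^*/R)-h'(a^*)]e_1^*\longrightarrow H(z^*,e_1^*).$$
By the Cauchy–Schwarz inequality, $|H(z^*,e_1^*)|\le4\sqrt{\mu\varepsilon_0}<\varepsilon$. So $w^*=Ra^*$ works for large $R$. ∎

**Theorem 3.12** Let Assumption 3.1 hold and let $\dim E\ge3$. The following are equivalent.

(a) $J$ is Lipschitz.

(b) For some $\rho>0$, the viscosity method converges strongly for every problem, every $\rho$-Lipschitz $f$, and all parameters and starting points.

(c) The same holds with weak convergence in place of strong convergence.

More precisely, suppose that $J$ is not Lipschitz and let $\rho>0$. There are a two-dimensional subspace $C$ and a $\rho$-Lipschitz map $f:E\to E$ with relatively compact range that have the following property. For $F=0$ and every admissible $\{\alpha_n\}$, the viscosity method with $f$ fails to converge weakly for all $x_1$ in a nonempty open set.

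**Proof.** Theorem 3.7(b) gives (a)⇒(b), and (b)⇒(c) is clear. It remains to prove the last assertion.

*Choice of constants.* For each $\eta>0$ there is an $L(\eta)>0$ with the following property. Whenever $\|e\|\le8\sqrt\mu$, some $L(\eta)$-Lipschitz function on $E$ differs from $x\mapsto\langle Jx,e\rangle$ by at most $\eta$ on the ball $\|x\|\le5$. Indeed, $J$ is uniformly continuous on this ball, so for large $L(\eta)$ we may take
$$x\mapsto\inf_{\|y\|\le5}\{\langle Jy,e\rangle+L(\eta)\|x-y\|\}.$$

Let $\delta$ be as in Lemma 3.10, and make the following choices in order:

- $\eta=\delta/16$ and $L_1=L(\eta)$;
- $\kappa\in(0,1]$ with $\mu\kappa L_1\le\rho/2$;
- $L_2=L(\kappa\eta)/\kappa$;
- $K>0$ with $2\sqrt{\mu/K}\,(L_1+L_2)\le\rho/2$.

Apply Lemma 3.11 with $\varepsilon=\delta/(2K)$. Put $C=Y=\operatorname{span}\{e_1,e_2\}$ and
$$v(x)=\big(\langle Jx,e_1\rangle,\ \kappa^{-1}\langle Jx,e_2\rangle\big).$$
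There are functions $\tilde\xi,\tilde\zeta$ on $E$, with Lipschitz constants at most $L_1$ and $L_2$ respectively, that differ from the two coordinates of $v$ by at most $\eta$ on the ball $\|x\|\le5$.

*Construction of $f$.* Let $\omega(s,t)$ be the expression inside the absolute value in (3.11). It is continuous, and it is nondecreasing in $s$ because $J^{-1}$ is monotone. For $a,t\in[-1,1]$, the equation
$$s+K\omega(s,t)=a$$
therefore has a unique solution $s(a,t)\in[-2,2]$, and $|s(a,t)-a|\le\delta/2$. Define
$$U(a,t)=J^{-1}\big(w^*+s(a,t)e_1^*+te_2^*\big).$$

Put $d=U(a,t)-U(a',t')$. Then
$$JU(a,t)-JU(a',t')=\big(a-a'-K\langle e_1^*,d\rangle\big)e_1^*+(t-t')e_2^*.$$
Pairing with $d$ and using (2.1), we get
$$\frac{\|d\|^2}\mu\le(a-a')\langle e_1^*,d\rangle-K\langle e_1^*,d\rangle^2+|t-t'|\|d\|\le\frac{(a-a')^2}{4K}+|t-t'|\|d\|.$$
Hence
$$\|U(a,t)-U(a',t')\|\le\tfrac12\sqrt{\mu/K}\,|a-a'|+\mu|t-t'|. \tag{3.13}$$

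Now set
$$f(x)=U\big(\operatorname{sat}(4\tilde\xi(x)-4\tilde\zeta(x)),\ \kappa\operatorname{sat}\tilde\xi(x)\big).$$
The range of $f$ lies in the compact set $U([-1,1]^2)$. By (3.13),
$$\operatorname{Lip}f\le2\sqrt{\mu/K}\,(L_1+L_2)+\mu\kappa L_1\le\rho.$$
Since $v(U(a,t))=(s(a,t),t/\kappa)$, we have $v(f(x))\in Q$ for all $x$, and
$$\|v(f(x))-G(v(x))\|_\infty\le\delta/2+8\eta=\delta\qquad\text{for }\|x\|\le5. \tag{3.14}$$

*Divergence.* Put $v_n=v(x_n)$. By (3.8),
$$v_n=v(y_n),\qquad v_{n+1}=(1-\alpha_n)v_n+\alpha_nv(f(x_n)).$$
If $v_n=(\xi,\zeta)\in Q$, then $P_n=(\xi e_1^*+\kappa\zeta e_2^*)|_Y$ has norm at most 4. Since $\|y_n\|^2=\langle P_n,y_n\rangle$, we then have $\|y_n\|\le4$.

Take $N$ from Lemma 3.8(b) with $b=4$ and $r=1$, so large that also $\alpha_n\le\delta$ for $n\ge N$. Consider the starting points for which $v_N\in\operatorname{int}Q$ and $|v_N|>1/6$. They form an open set by continuity, and this set is nonempty by Lemma 3.8(c).

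For such a starting point, $v_n\in Q$ and $\|x_n\|\le5$ for all $n\ge N$. By (3.14) and Lemma 3.10, $\{v_n\}$ does not converge. Hence $\{y_n\}$ does not converge in the finite-dimensional space $Y$. Since $\|x_n-y_n\|\to0$ by Lemma 3.8(b), the sequence $\{x_n\}$ does not converge weakly. ∎

In this example (1.6) still has a solution, by Brouwer's theorem. We now determine when it can have none.

**Lemma 3.13** Let $u\in E$, and let $\{h_k\}$ be a weakly null sequence of unit vectors. After passing to a subsequence,
$$\Big|\Big\langle J\Big(u+\sum_{k\in S}w_kh_k\Big),h_j\Big\rangle\Big|\le1 \tag{3.15}$$
whenever $|S|\le4$, $0\le w_k\le1$ and $j\notin S$.

**Proof.** By uniform continuity of $J$ on bounded sets, it suffices to obtain the bound $1/2$ for coefficients in a fine finite net $W\subset[0,1]$ containing 0. Adding zero coefficients, we may assume $|S|=4$.

Consider a set of five indices, listed in increasing order. Choose a position $i\in\{1,\dots,5\}$ for $j$, and coefficients from $W$ for the other four positions. Record whether the pairing in (3.15) is greater than $1/2$, less than $-1/2$, or neither. The list of records for all these choices is a finite colouring of the five-element sets. By Ramsey's theorem it is constant on the five-element subsets of some infinite set $I$.

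Suppose that for some position $i$ and some coefficients the record is "greater than $1/2$". By Mazur's theorem there is a finite convex combination $h$ of vectors $h_j$, with $j\in I$ beyond the first four elements of $I$, such that $(\|u\|+4)\|h\|<1/2$. Choose $i-1$ indices of $I$ below all these $j$, and $5-i$ indices of $I$ above them. With the given coefficients, these four indices define a vector $w$ with $\|w\|\le4$. Averaging over $j$ gives $\langle J(u+w),h\rangle>1/2$, which is impossible. The record "less than $-1/2$" is excluded in the same way. ∎

**Theorem 3.14** Let Assumption 3.1 hold.

(a) Suppose that $\bar\nu<\infty$, $\rho<1$ and $16\mu\bar\nu\rho<1$. Then $\Pi_Cf$ has a fixed point for every nonempty closed convex set $C$ and every $\rho$-Lipschitz map $f:E\to E$.

(b) Suppose that $\bar\nu=\infty$. For every $\rho>0$ there are a nonempty bounded closed convex set $C$ and a $\rho$-Lipschitz map $f:E\to E$ such that
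$$\inf_{x\in E}\|x-\Pi_Cf(x)\|>0. \tag{3.16}$$
For any problem whose solution set is this set, the viscosity method with $f$ does not converge strongly for any parameters or starting point.

Thus (1.6) is solvable for all problems and all sufficiently small contraction constants if and only if $E$ is asymptotically uniformly smooth of power type 2.

**Proof.** (a) We show that every bounded set $A\subset E$ satisfies
$$\chi(JA)\le16\bar\nu\chi(A). \tag{3.17}$$
Let $0<2\delta<\chi(JA)$ and $t>\chi(A)$. There are $u_k\in A$ with $\|Ju_k-Ju_j\|>\delta$ for $k\ne j$. Passing to a subsequence, we may assume that
$$\operatorname{diam}\{u_k\}\le t,\qquad u_k\rightharpoonup u,\qquad Ju_k\rightharpoonup u^*,\qquad\|Ju_k-u^*\|\ge\delta/2.$$
Then $\|u_k-u\|\le t$.

Choose unit vectors $v_k$ at which $Ju_k-u^*$ attains its norm. We may assume $v_k\rightharpoonup v$. The vectors $d_k=(v_k-v)/2$ are weakly null, have norm at most 1, and satisfy $\liminf\langle Ju_k,d_k\rangle\ge\delta/4$. By convexity,
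$$\|u_k+td_k\|^2\ge\|u_k\|^2+2t\langle Ju_k,d_k\rangle.$$
Apply (2.3) with $h_k=u_k-u+td_k$ on the left, and weak lower semicontinuity of the norm on the right. This gives $4\bar\nu t^2\ge t\delta/2$. So $2\delta\le16\bar\nu t$, and (3.17) follows.

Since $\Pi_CJ^{-1}$ is $\mu$-Lipschitz, we obtain $\chi(\Pi_Cf(A))\le16\mu\bar\nu\rho\,\chi(A)$. For a fixed $c\in C$, Lemma 2.1(c) gives
$$\|\Pi_Cf(x)\|\le2\|c\|+\|f(0)\|+\rho\|x\|.$$
So $\Pi_Cf$ maps a large closed ball into itself, and Lemma 2.5 applies.

(b) *Choice of constants and vectors.* Let $T$ and $\sigma$ be as in (2.4). Choose $\eta\in(0,\sigma/4)$ with $1/\eta$ an integer. Then choose $R>0$, and after it $M>3$, so that
$$\frac{512\operatorname{Lip}(T)}{\eta R}\le\rho,\qquad\delta:=\frac{4(R+1)}{M-3}\le\frac\sigma{256}.$$

Since $\bar\nu=\infty$, inequality (2.3) fails for $K=2M$. After passing to a subsequence, rescaling and normalizing, we obtain a point $u$ and weakly null unit vectors $h_k$ with
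$$\tfrac12\|u+h_k\|^2\ge\tfrac12\|u\|^2+M\qquad\forall k. \tag{3.18}$$
By the Bessaga–Pełczyński selection principle [2], we may assume that $\{h_k\}$ is a basic sequence with basis constant at most 2. Hence
$$|c_j|\le4\Big\|\sum_kc_kh_k\Big\|\qquad\forall j. \tag{3.19}$$
We may also assume (3.15). Put
$$C=R\,\overline{\operatorname{conv}}\{h_k:k\ge1\}.$$
Every point of $C$ has the form $R\sum c_kh_k$ with $c_k\ge0$ and $\sum c_k\le1$.

*Construction of $f$.* Let $a_1,a_2,\dots$ enumerate the elements of $\ell_\infty$ that have all entries in $\{0,\eta,2\eta,\dots,1\}$ and at most two nonzero entries. For $b\in\Delta$ put
$$w_k(b)=\min\{1,\ 2(1-\|b-a_k\|_\infty/\eta)_+\}.$$
Each $w_k$ is $(2/\eta)$-Lipschitz. If $w_k(b)>0$, then $\|b-a_k\|_\infty<\eta$. In that case $a_k$ vanishes wherever $b$ does, and each remaining entry of $a_k$ has at most two possible values. So at most four of the numbers $w_k(b)$ are nonzero. Rounding $b$ to the grid shows that at least one of them equals 1.

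On the set of convex combinations of at most four of the $h_k$, define
$$\pi\Big(\sum c_kh_k\Big)=\sum c_ka_k.$$
By (3.19), this map is well defined and 32-Lipschitz. Extend each coordinate to a 32-Lipschitz function $E\to[0,1]$. This gives a 32-Lipschitz map $\pi:E\to\ell_\infty$. Now set
$$f(x)=u+\sum_kw_k\big(T\pi(x/R)\big)h_k.$$
A difference $f(x)-f(x')$ involves at most eight terms. Therefore
$$\operatorname{Lip}f\le8\cdot\frac2\eta\cdot\operatorname{Lip}(T)\cdot\frac{32}R\le\rho.$$

*Proof of (3.16).* Fix $x\in E$ and put
$$b=T\pi(x/R),\qquad S=\{k:w_k(b)>0\},\qquad w=f(x)-u,\qquad m_k=\langle Jf(x),h_k\rangle.$$
Choose $l\in S$ with $w_l(b)=1$. Using convexity twice, and then (3.18) and (3.15), we get
$$\begin{aligned}\sum_{k\in S}w_k(b)m_k=\langle J(u+w),w\rangle&\ge\tfrac12\|u+w\|^2-\tfrac12\|u\|^2\\&\ge\tfrac12\|u+h_l\|^2-\tfrac12\|u\|^2+\langle J(u+h_l),w-h_l\rangle\\&\ge M-3.\end{aligned}$$
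Let $i\in S$ maximize $m_k$ over $S$. Then $m_i\ge(M-3)/4$. On the other hand, $|m_j|\le1$ for $j\notin S$ by (3.15).

Write $y=\Pi_Cf(x)=R\sum c_kh_k$ and $s=\sum_{k\in S}c_k$. Lemma 2.1(b), tested at $Rh_i\in C$, gives
$$R\Big(m_i-\sum_kc_km_k\Big)\le\langle Jy,Rh_i-y\rangle\le R^2.$$
Since $\sum c_km_k\le sm_i+1$, we conclude that $(1-s)m_i\le R+1$. Hence $1-s\le\delta$.

The point
$$y'=\sum_{k\in S}c_kh_k+(1-s)h_i$$
is a convex combination of the $h_k$ with $k\in S$, and $\|y/R-y'\|\le2\delta$. Its image $\pi(y')$ is a convex combination of the $a_k$ with $k\in S$, so it lies within $\eta$ of $b$. Therefore
$$\|\pi(y/R)-b\|_\infty\le64\delta+\eta\le\sigma/2.$$
But $\|\pi(x/R)-b\|_\infty\ge\sigma$ by (2.4). Since $\pi$ is 32-Lipschitz, it follows that $\|x-y\|\ge R\sigma/64$. This proves (3.16).

The statement about the method follows from Theorem 3.7(c). The final equivalence holds because every nonempty closed convex set $C$ is the solution set of the problem $(C,0)$. ∎

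**Corollary 3.15** Let $1<p<2$ and $\rho>0$. In $\ell_p$ and in $L_p[0,1]$, there are a problem and a $\rho$-Lipschitz $f$ for which (1.6) has no solution. In these spaces, and in $\ell_p^d$ for $d\ge3$, there are a problem and a $\rho$-Lipschitz $f$ for which the viscosity method fails to converge weakly from a nonempty open set of starting points.

The second conclusion also holds in every space satisfying Assumption 3.1 that is not isomorphic to a Hilbert space.

**Proof.** The spaces named satisfy Assumption 3.1 [19]. In $\ell_p$, take $u=\mathbf 1_0$ and $h_k=t\mathbf 1_k$ for $k\ge1$. Then
$$\frac{\|u+h_k\|^2-\|u\|^2}{\|h_k\|^2}=\frac{(1+t^p)^{2/p}-1}{t^2}\to\infty\qquad\text{as }t\downarrow0.$$
So $\bar\nu=\nu=\infty$ in $\ell_p$, and also in $L_p[0,1]$, which contains $\ell_p$ isometrically. Since $\langle Ju,h_1\rangle=0$, the same quotient with $k=1$ is a lower bound for $\nu$ in $\ell_p^d$. Now apply Theorems 3.12 and 3.14. The last assertion follows from Lemma 2.7(a) and Theorem 3.12. ∎

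One might try to avoid these failures by inserting $f:E\to E$ into the algorithm in some other way. The following consequence of Lemma 2.7(b) limits what any such design can achieve.

**Proposition 3.16** Let Assumption 3.1 hold and let $\rho>0$. Suppose that for every closed subspace $Y$ there is a rule assigning a point $q_Y(f)\in Y$ to each $\rho$-Lipschitz map $f:E\to E$, such that:

(a) $q_Y(f)=u$ if $f\equiv u\in Y$;

(b) $q_Y(f')=q_Y(f)$ if $f'$ and $f$ agree at the point $q_Y(f)$.

Then $E$ is isomorphic to a Hilbert space.

Condition (b) holds whenever the selected point is the unique solution of a condition involving only $Y$, $q$ and $f(q)$.

**Proof.** Let $r(u)$ be the point assigned to the constant map $u$. By (a), $r$ is a retraction onto $Y$. Suppose that $\|u-v\|<\rho\|r(u)-r(v)\|$. The construction (3.10) gives a $\rho$-Lipschitz map $f$ with $f(r(u))=u$ and $f(r(v))=v$. By (b), $r(u)=q_Y(f)=r(v)$, a contradiction. So $r$ is $(1/\rho)$-Lipschitz, and Lemma 2.7(b) applies. ∎

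**Remark 3.17** The three geometric conditions are different. Let $E=X\oplus_2\ell_2$, where $X$ is a normed plane satisfying Assumption 3.1. Then $\bar\nu=1$. If $X=\ell_p^2$ with $1<p<2$, then $\nu=\infty$. If the unit circle of $X$ is a $C^2$ curve of positive curvature that is not an ellipse, then $\nu<\infty$ but $E$ is not a Hilbert space.

Since the counterexamples have $F=0$, they remain valid if Steps 1 and 2 are replaced by any step that reduces to $z_n=\Pi_Cx_n$ in that case. The extragradient step and the proximal step are examples.

Two questions are not settled here. Theorems 3.7 and 3.9 place the supremum of the contraction constants that guarantee strong convergence to a limit independent of $x_1$ between $1/(\mu\nu)$ and $1/\max\{\mu,\nu\}$. We do not know its exact value when $\nu<\infty$ and $E$ is not a Hilbert space. We also do not know whether the equivalence in Theorem 3.12 holds in dimension two.
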